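\documentclass{article}
\usepackage{a4,amssymb,amsmath}

\def\eins{\mbox{1\hskip-0.24em l}}
\def\T{^{\sf T}}
\def\mT{^{\sf -T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Pol}{{\mathbb P}}
\newcommand{\CC}{{\cal C}}
\newcommand{\GG}{{\cal G}}
\newcommand{\Sc}{{\cal S}}
\newcommand{\cc}{{\bf c}}
\newcommand{\qed}{\qquad\mbox{$\square$}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{L-Stable Peer Triplets of Arbitrary Order\\
for All Grids with Bounded Stepsize Ratios\\
in ODE-Constrained Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peer triplets are two-step time integrators, completed by a starting and an end method, whose stages approximate both the state and the costate of an optimal control problem to high order. In gradient-based optimization of large systems, their interior steps should be diagonally implicit and their weights positive. The third-order triplets designed for this purpose by Lang and Schmitt have stability angles below $90^\circ$ and admit only a narrow range of stepsize ratios. We show that these limitations disappear if more stages are allowed. For every local order $q\ge3$, we construct a flip-symmetric, singly diagonally implicit, L-stable triplet with positive weights and $O(q)$ stages. For dissipative linear problems, every product of its stability matrices is bounded in terms of the first and the last stepsize ratio alone, with the smallest possible exponents. Two triangular sweeps solve the linear systems of its boundary steps exactly. The construction rests on a characterization of the rational functions by which a triplet can propagate the test equation on all grids. For smooth solutions and any fixed bound on the stepsize ratios, we prove order $q-1$, uniformly in the stiffness, for the gradients of semilinear dissipative problems and for the optimal controls of linear-quadratic boundary control problems. Stage numbers and error constants are not optimized.
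\end{abstract}

\section{Introduction}
In a series of papers \cite{LS2022,LS2024,LS2025a,LS2025b}, Lang and Schmitt have designed implicit Peer two-step methods for the optimal control problem
\begin{align}
\mbox{minimize } \CC\big(y(T)\big)& \label{ocp1}\\
\mbox{subject to } y'(t)&=f\big(y(t),u(t)\big),\quad u(t)\in U_{ad},\quad y(0)=y_0, \label{ocp2}
\end{align}
on $[0,T]$, where $y(t)\in\R^m$ and $U_{ad}\subset\R^d$ is closed and convex. Their target is the first-discretize-then-optimize solution of semi-discretized partial differential equations, which puts several demands on the integrator at once. To avoid order reduction, all stages of the method and of its discrete adjoint must be accurate. The weights must be positive, so that the discrete controls minimize the Hamiltonian, cf.\ \cite{Hager2000}. Only systems with $m$ unknowns should be solved. Finally, accuracy and stiff stability should survive on adaptive grids.
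\par
The two four-stage triplets of order three in \cite{LS2025b} are compromises between these demands. The flip-symmetric \emph{pulcherrima} triplet is $A(61.59^\circ)$-stable, and it is zero-stable for stepsize ratios in $[0.57,2.10]$. The second triplet reaches $83.74^\circ$, with ratios in $[0.65,1.80]$, and needs smooth grids for its full order. Both angles refer to constant stepsizes. The boundary steps are solved by triangular iterations whose contraction factors in these sectors lie between $0.12$ and $0.22$. Higher orders look difficult, since for $s$ stages and local order $s-1$ the triangular form imposes $(s-2)(s-3)/2$ equations on the $s$ nodes \cite[Lemma~3.2]{LS2025a}. This raises the question which of these limitations belong to the class of methods and which are caused by the small number of stages.
\par
We answer this question. Only one of the limitations is intrinsic: for local order $q\ge3$, a single step with stepsize ratio $\sigma$ amplifies some perturbation by a factor of size $\max\{\sigma,1/\sigma\}^{q-2}$ (Lemma~\ref{Lgrow}). So the ratios have to be bounded, but any bound will do. For every $q\ge3$, Theorem~\ref{Tmain} provides one triplet with $O(q)$ stages which has
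\begin{itemize}
\item[(i)] local order $q$ for state and adjoint at all stepsize ratios, positive weights, flip symmetry, and a singly diagonally implicit standard method;
\item[(ii)] L-stability, and the bound $C\max\{1,\sigma_n\}^{q-2}\max\{1,1/\sigma_k\}^{q-2}$ for the product of the stability matrices of the steps $k,\ldots,n$, for all dissipative Jacobians and whatever the ratios in between may be;
\item[(iii)] boundary iterations with contraction factor zero.
\end{itemize}
Behind this result is a separation principle (Theorem~\ref{Treal}). With sufficiently many stages, the quadrature rule and the stability function of a triplet can both be prescribed, subject only to three necessary conditions. The price is the stage number. We use $6q$ stages for stability angles tending to $90^\circ$ as $q$ grows, and $202q$ stages for L-stability; for $q=3$ and $q=4$, L-stability is reached with $12$ and $16$ stages. We do not claim that these triplets are more efficient than those of \cite{LS2025b}, nor that they are contractive for general nonlinear problems.
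\par
Several earlier results concern the forward problem alone. Second-order two-step methods can be stable on arbitrary grids \cite{DLN1983}. Zero-stability for arbitrary stepsize sequences is obtained in \cite{BJ2004,PWS2005}, and A-stable Peer methods with any number of stages exist for constant stepsizes if triangular form is not required \cite{Schmitt2015}. Stability matrices with a single nonzero eigenvalue are the idea of the inherent Runge-Kutta stability of Butcher and Wright \cite{BW2003}. We need this property for products of different matrices, together with the adjoint order conditions. Stiff norm estimates for variable-stepsize Peer methods, including the optimal control setting, are studied in \cite{LS2026}. Our construction borrows from singly implicit Runge-Kutta methods \cite{Burrage1978}, and from the theory of weak stage order \cite{BKSS2024}, where stage defects are confined to an invariant subspace which the output does not see.
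\par
Section~\ref{sec:peer} recalls Peer triplets and their order conditions. Two general restrictions are derived in Section~\ref{sec:restr}. Section~\ref{sec:constr} contains the construction, and Section~\ref{sec:fam} applies it to two families of stability functions. Global errors are estimated in Section~\ref{sec:err}, and we conclude in Section~\ref{sec:con}.
\par
We write $\eins$ for the vector of ones, $e_i$ for the unit vectors, and $\Pi$ for the flip permutation of any size, which reverses the order of the components. Norms are Euclidean or spectral norms, and $\|\cdot\|_\infty$ for a function is the maximum over $[0,T]$. A matrix $Z$ is \emph{dissipative} if $\mathrm{Re}\,x^*Zx\le0$ for all $x$. Kronecker factors $I_m$ and $I_s$ are omitted, so that, for instance, $A-KZ$ means $A\otimes I_m-K\otimes Z$.

\section{Two-step Peer triplets}\label{sec:peer}
Let $0=t_0<\ldots<t_{N+1}=T$, $N\ge1$, be a grid with stepsizes $h_n=t_{n+1}-t_n$, ratios $\sigma_n=h_n/h_{n-1}$ and $H=\max_nh_n$. The stages $Y_n=(Y_{ni})_{i=1}^s$ and the controls $U_n=(U_{ni})_{i=1}^s$ belong to the times $t_{ni}=t_n+c_ih_n$, with distinct nodes $\cc=(c_i)_{i=1}^s$. As in \cite{LS2025b}, a \emph{Peer triplet} is a scheme
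\begin{align}
A_0Y_0&=a\otimes y_0+h_0KF(Y_0,U_0),\label{start}\\
A_nY_n&=B(\sigma_n)Y_{n-1}+h_nKF(Y_n,U_n),\quad 1\le n\le N,\qquad y_h(T)=w\T Y_N,\label{step}
\end{align}
where $F(Y_n,U_n)=(f(Y_{ni},U_{ni}))_{i=1}^s$. We always require that $K=\diag(\kappa_i)\succ0$, that all $A_n$ are nonsingular, and that $A_n=A$ is a fixed lower triangular matrix for $0<n<N$. The matrices $A_0,A_N$ may be full. No coefficient other than $B(\sigma_n)$ depends on the grid. The discrete adjoint equations are
\begin{align}
A_N\T P_N&=w\otimes\nabla_y\CC(y_h(T))\T+h_NK\nabla_YF(Y_N,U_N)\T P_N,\label{adjend}\\
A_n\T P_n&=B(\sigma_{n+1})\T P_{n+1}+h_nK\nabla_YF(Y_n,U_n)\T P_n,\quad 0\le n<N,\label{adjstep}
\end{align}
and the exact gradient of the discrete objective is
\begin{align}\label{grad}
\nabla_{U_{ni}}\CC=h_n\kappa_i\nabla_uf(Y_{ni},U_{ni})\T P_{ni}.
\end{align}
\par
Let $\Pol$ be the space of real polynomials of degree less than $q$, identified with their coefficient vectors in $\R^q$. We define the Vandermonde matrix $V$ and the extrapolation matrix $E_\sigma$ by
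\[ V\varphi=\big(\varphi(c_i)\big)_{i=1}^s,\qquad (E_\sigma\varphi)(t)=\varphi(1+\sigma t). \]
The triplet has \emph{local order} $q$ if, for all $\varphi\in\Pol$ and all $\sigma>0$,
\begin{align}
A_nV\varphi-KV\varphi'&=B(\sigma)VE_\sigma^{-1}\varphi, &&A_n\in\{A,A_N\},\label{ofw}\\
A_n\T V\varphi+KV\varphi'&=B(\sigma)\T VE_\sigma\varphi, &&A_n\in\{A_0,A\},\label{oad}\\
A_0V\varphi-KV\varphi'&=\varphi(0)\,a, &&a\T V\varphi=\varphi(0),\label{ost}\\
A_N\T V\varphi+KV\varphi'&=\varphi(1)\,w, &&w\T V\varphi=\varphi(1).\label{oend}
\end{align}
The four vector equations are the order conditions of \cite{LS2025b}. They give residuals $O(h^q)$ in every stage of the method and of its adjoint. The two scalar equations ask for the same accuracy of $y_h(T)$ and of the gradient $a\T P_0$ with respect to $y_0$. The triplet is \emph{flip-symmetric} if
\begin{align}\label{flip}
\begin{gathered}
\Pi\cc=\eins-\cc,\quad \Pi K\Pi=K,\quad w=\Pi a,\\
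\Pi A\Pi=A\T,\quad \Pi B(\sigma)\Pi=B(1/\sigma)\T,\quad \Pi A_N\Pi=A_0\T.
\end{gathered}
\end{align}
In this case, the adjoint scheme is the original one on the reflected grid.
\par
If the problem is linear with Jacobian $J_n$ in step $n$, perturbations are propagated by the \emph{stability matrices}
\begin{align}\label{stabm}
M_n=(A_n-KZ_n)^{-1}B(\sigma_n),\qquad Z_n=h_nJ_n,\quad 1\le n\le N.
\end{align}
We say that a triplet has the \emph{stability function} $R$ if, for $y'=\lambda y$ and on every grid,
\begin{align}\label{stabf}
y_h(T)=R(h_N\lambda)\cdots R(h_0\lambda)\,y_0
\end{align}
as an identity between rational functions of $\lambda$. This is a special property for a two-step method. As usual, $R$ is $A(\alpha)$-stable if $|R(z)|\le1$ for $|\arg(-z)|\le\alpha$. It is L-stable if this holds with $\alpha=90^\circ$ and $R(\infty)=0$.
\par
In the boundary steps, a simplified Newton method leads to systems with the matrix $A_n-KZ$. In \cite{LS2025b} they are solved by sweeps with a lower triangular approximation $\tilde A_n$ of $A_n$. The iteration matrices for these systems and their transposes are
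\begin{align}\label{itm}
\Sc_n=(\tilde A_n-KZ)^{-1}(\tilde A_n-A_n),\quad
\Sc_n^\dagger=(\tilde A_n-KZ)\mT(\tilde A_n-A_n)\T,\quad n\in\{0,N\}.
\end{align}

\section{Restrictions for Peer triplets}\label{sec:restr}
The triangular form of $A$ forces the method to extrapolate from the previous step, and its adjoint to extrapolate from the next one. This limits the grids on which any triplet can be stable.
\begin{lemma}\label{Lgrow}
For every Peer triplet of local order $q\ge3$ there is a constant $c>0$ with
\begin{align}\label{lowb}
\|A^{-1}B(\sigma)\|\ge c\,\max\{\sigma,1/\sigma\}^{q-2},\qquad \sigma>0.
\end{align}
\end{lemma}
{\bf Proof.} By \eqref{oend}, some node is nonzero. Let $i$ be the first index with $c_i\ne0$. For $\varphi=t^j$, $1\le j<q$, row $i$ of \eqref{ofw} reads
\[ c_i^{j-1}(a_{ii}c_i-j\kappa_i)=\sigma^{-j}e_i\T B(\sigma)(\cc-\eins)^j, \]
with componentwise powers. Since $\kappa_i>0$, the left-hand side is nonzero for $j=q-2$ or for $j=q-1$. This proves \eqref{lowb} for $\sigma\ge1$. By \eqref{ost}, there is also a last index $i$ with $c_i\ne1$. For $\varphi=(t-1)^j$, row $i$ of \eqref{oad} is
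\[ (c_i-1)^{j-1}\big(a_{ii}(c_i-1)+j\kappa_i\big)=\sigma^je_i\T B(\sigma)\T\cc^j, \]
and the same argument covers $\sigma\le1$.\qed
\par\medskip
The second restriction links the stability function to the quadrature rule with nodes $c_i$ and weights $\kappa_i$. We denote its error on one particular polynomial by
\begin{align}\label{delta}
\delta=\sum_{i=1}^s\kappa_i\pi(c_i)-\int_0^1\pi(t)\,dt,\qquad \pi(t)=\frac{t^{q-1}(1-t)^{q-1}}{(q-1)!^2}.
\end{align}
Condition (R1) below is known from \cite[Remark~3.1]{LS2025a}.
\begin{lemma}\label{Lnec}
If a Peer triplet of local order $q\ge2$ has the stability function $R$, then $\deg R\le s$ and
\begin{itemize}
\item[\rm(R1)] the quadrature rule is exact on $[0,1]$ up to degree $2q-3$,
\item[\rm(R2)] $R(\infty)=0$ and all poles of $R$ are real,
\item[\rm(R3)] $R(z)=e^z+\delta z^{2q-1}+O(z^{2q})$ as $z\to0$.
\end{itemize}
\end{lemma}
{\bf Proof.} We take $h_n\equiv1$, $T=N+1$, and write \eqref{start}, \eqref{step} as one system ${\bf A}Y={\bf a}y_0+{\bf K}F$, $y_h(T)={\bf w}\T Y$. If $[\varphi]$ is the vector of all values $\varphi(t_{ni})$, the order conditions state that
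\begin{align}\label{glob}
{\bf A}[\varphi]={\bf K}[\varphi']+\varphi(0){\bf a},\qquad
{\bf A}\T[\psi]=-{\bf K}[\psi']+\psi(T){\bf w},
\end{align}
and ${\bf a}\T[\psi]=\psi(0)$, ${\bf w}\T[\varphi]=\varphi(T)$ for $\varphi,\psi\in\Pol$. Evaluating $[\psi]\T{\bf A}[\varphi]$ in both ways shows that the composite rule integrates $(\varphi\psi)'$ exactly. Hence it is exact up to degree $2q-3$. On the lowest monomial for which the elementary rule has a nonzero error, the composite error is $T$ times that error. This gives (R1).
\par
By \eqref{stabf}, we have $R(z)^{N+1}={\bf w}\T({\bf A}-z{\bf K})^{-1}{\bf a}$. For $0\le i,j<q$, induction in \eqref{glob} yields
\[ ({\bf A}^{-1}{\bf K})^i{\bf A}^{-1}{\bf a}=[t^i/i!],\qquad
({\bf A}\mT{\bf K})^j{\bf A}\mT{\bf w}=[(T-t)^j/j!]. \]
So $R(0)^{N+1}=1$, and the coefficient of $z^{i+j+1}$ in $R^{N+1}$ is the composite rule applied to $t^i(T-t)^j/(i!j!)$. By (R1),
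\[ R(z)^{N+1}=e^{(N+1)z}+(N+1)\delta z^{2q-1}+O(z^{2q}). \]
The quotient of these relations for two consecutive $N$ is (R3). Finally, $R^{N+1}$ vanishes at infinity because ${\bf K}$ is nonsingular, and its denominator divides
\[ \det(A_0-zK)\det(A-zK)^{N-1}\det(A_N-zK). \]
Thus $\deg R\le s$. Choosing $N\ge2s$, we see that every pole of $R$ is one of the real numbers $a_{ii}/\kappa_i$.\qed
\begin{remark}\label{Rlow}
A rational approximation of $e^z$ with real poles and numerator degree $k$ has order at most $k+1$ \cite{NW1977}. Hence a triplet with a stability function needs $s\ge2q-2$ stages.
\end{remark}

\section{Triplets with a prescribed stability function}\label{sec:constr}
We now show that (R1)--(R3) are the only obstructions. Let $q\ge2$, let distinct nodes, positive weights and a real rational function $R$ with these properties be given, and assume that $r:=s-2q\ge\deg R$. Vectors in $\R^s$ are split into three blocks of sizes $q,r,q$.
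\par
The construction uses two bases. In an auxiliary basis, the middle block carries a one-step method with stability function $R$. The first block receives the extrapolation needed by the state, and the last block the extrapolation needed by the adjoint. All coefficient matrices are block \emph{upper} triangular there, which gives stability. A \emph{lower} triangular change of basis then turns the unknowns into stage values at the prescribed nodes. The matrix of the standard method is block diagonal in the auxiliary basis, and so it is compatible with both structures.

\subsection{The change of basis}
By (R2) and (R3), the poles of $R$ are real and nonzero. Hence there are a nonsingular lower triangular matrix $D_2\in\R^{r\times r}$ and vectors $b,b^\dagger\in\R^r$ with
\begin{align}\label{core}
R(z)=(b^\dagger)\T(D_2-zI)^{-1}b.
\end{align}
For instance, one may take one Jordan block for each pole and fill up with an identity block on which $b$ vanishes. We define $X,X^\dagger\in\R^{r\times q}$ by
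\[ X\varphi=\sum_{j=0}^{q-1}\varphi^{(j)}(0)D_2^{-j-1}b,\qquad
X^\dagger\varphi=\sum_{j=0}^{q-1}(-1)^j\varphi^{(j)}(1)(D_2\T)^{-j-1}b^\dagger. \]
A shift of the summation index gives
\begin{align}\label{coreord}
D_2X\varphi-X\varphi'=\varphi(0)\,b,\qquad D_2\T X^\dagger\varphi+X^\dagger\varphi'=\varphi(1)\,b^\dagger.
\end{align}
The Taylor coefficients of $R$ are $R_k=(b^\dagger)\T D_2^{-k-1}b$. For $\varphi=t^i/i!$ and $\psi=(1-t)^j/j!$, $0\le i,j<q$, we therefore have
\[ (b^\dagger)\T X\varphi=R_i,\qquad b\T X^\dagger\psi=R_j,\qquad (X^\dagger\psi)\T X\varphi=R_{i+j+1}. \]
Since $\int_0^1\varphi\psi\,dt=1/(i+j+1)!$, conditions (R1) and (R3) show that $R_{i+j+1}=(V\psi)\T KV\varphi$. By linearity, for all $\varphi\in\Pol$,
\begin{align}\label{pair}
(b^\dagger)\T X\varphi=\varphi(1),\qquad b\T X^\dagger\varphi=\varphi(0),\qquad (X^\dagger)\T X=\Gamma:=V\T KV.
\end{align}
The matrix $\Gamma$ is symmetric positive definite. So $Q=\Gamma^{-1}(X^\dagger)\T$ and $Q^\dagger=\Gamma^{-1}X\T$ satisfy $QX=Q^\dagger X^\dagger=I_q$. Now we put
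\[ \tilde V=K^{1/2}V=\begin{pmatrix}V_1\\V_2\\V_3\end{pmatrix},\qquad
\hat V=\begin{pmatrix}V_1\\X\\0\end{pmatrix},\qquad
\hat V^\dagger=\begin{pmatrix}0\\X^\dagger\\V_3\end{pmatrix}. \]
The square blocks $V_1,V_3$ are nonsingular, because the nodes are distinct.
\begin{lemma}\label{LG}
There is exactly one matrix of the form
\[ G=\begin{pmatrix}I_q&0&0\\G_{21}&I_r&0\\G_{31}&G_{32}&I_q\end{pmatrix}
\quad\mbox{with}\quad G\hat V=\tilde V,\qquad G\T\tilde V=\hat V^\dagger. \]
\end{lemma}
{\bf Proof.} The first equation and the last two block rows of the second are equivalent to
\[ G_{21}V_1=V_2-X,\qquad G_{32}\T V_3=X^\dagger-V_2,\qquad G_{31}V_1=V_3-G_{32}X. \]
These relations determine $G$. Let $\Delta$ be the first block of $G\T\tilde V$. Then
\[ \Gamma=\tilde V\T G\hat V=\Delta\T V_1+(X^\dagger)\T X=\Delta\T V_1+\Gamma \]
by \eqref{pair}, and so $\Delta=0$.\qed

\subsection{The standard and the boundary methods}
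Let $D_1,D_3\in\R^{q\times q}$ be any nonsingular lower triangular matrices. Their defects on polynomials are the matrices $\tau,\tau^\dagger\in\R^{q\times q}$ given by
\begin{align}\label{tau}
\tau\varphi=D_1V_1\varphi-V_1\varphi',\qquad \tau^\dagger\varphi=D_3\T V_3\varphi+V_3\varphi'.
\end{align}
In the auxiliary basis, the standard method is
\begin{align}\label{hatAB}
\hat A=\begin{pmatrix}D_1&0&0\\0&D_2&0\\0&0&D_3\end{pmatrix},\qquad
\hat B(\sigma)=\begin{pmatrix}0&\tau E_\sigma Q&0\\0&b(b^\dagger)\T&(\tau^\dagger E_\sigma^{-1}Q^\dagger)\T\\0&0&0\end{pmatrix},
\end{align}
and the boundary methods are
\begin{align}\label{hatbd}
\hat A_0=\begin{pmatrix}D_1&-\tau Q&0\\0&D_2&0\\0&0&D_3\end{pmatrix},\qquad
\hat A_N=\begin{pmatrix}D_1&0&0\\0&D_2&-(\tau^\dagger Q^\dagger)\T\\0&0&D_3\end{pmatrix},
\end{align}
with $\hat a=(0,b\T,0)\T$ and $\hat w=(0,(b^\dagger)\T,0)\T$. The coefficients of the triplet are defined by
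\begin{align}\label{back}
\begin{gathered}
S=K^{1/2}G\hat SG^{-1}K^{1/2}\quad\mbox{for } S\in\{A_0,A,A_N,B(\sigma)\},\\
a=K^{1/2}G\hat a,\qquad w=K^{1/2}G\mT\hat w.
\end{gathered}
\end{align}
Under this rule, $K$ corresponds to the identity. Since $G$ and $\hat A$ are lower triangular, so is $A$, and $K^{-1}A$ has the same diagonal as $\hat A$.
\begin{lemma}\label{Lord}
The triplet \eqref{back} has local order $q$.
\end{lemma}
{\bf Proof.} Lemma~\ref{LG} gives
\[ SV=K^{1/2}G\,\hat S\hat V,\quad S\T V=K^{1/2}G\mT\hat S\T\hat V^\dagger,\quad
w\T V=\hat w\T\hat V,\quad a\T V=\hat a\T\hat V^\dagger. \]
Hence the scalar conditions follow from \eqref{pair}. The vector conditions may be checked in the auxiliary basis, with $\hat V$ in the forward and $\hat V^\dagger$ in the adjoint equations. Note that $(E_\sigma^{-1}\varphi)(1)=\varphi(0)$ and $(E_\sigma\varphi)(0)=\varphi(1)$. By \eqref{coreord}--\eqref{tau},
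\begin{align*}
\hat A\hat V\varphi-\hat V\varphi'&=\begin{pmatrix}\tau\varphi\\\varphi(0)b\\0\end{pmatrix}=\hat B(\sigma)\hat VE_\sigma^{-1}\varphi,\\
\hat A\T\hat V^\dagger\varphi+\hat V^\dagger\varphi'&=\begin{pmatrix}0\\\varphi(1)b^\dagger\\\tau^\dagger\varphi\end{pmatrix}=\hat B(\sigma)\T\hat V^\dagger E_\sigma\varphi.
\end{align*}
These are \eqref{ofw} and \eqref{oad} for $A$. They carry over to the boundary methods, since the zero blocks of $\hat V,\hat V^\dagger$ give $\hat A_N\hat V=\hat A\hat V$ and $\hat A_0\T\hat V^\dagger=\hat A\T\hat V^\dagger$. Replacing $\hat A$ by $\hat A_0$ in the first line subtracts $\tau QX\varphi=\tau\varphi$ from the first block, which proves \eqref{ost}. Replacing $\hat A$ by $\hat A_N$ in the second line removes $\tau^\dagger\varphi$, which proves \eqref{oend}.\qed

\subsection{Stability matrices and triangular iterations}
With $\hat Y_n=G^{-1}K^{1/2}Y_n$, the stability matrices \eqref{stabm} become
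\begin{align}\label{hatM}
\hat M_n=\begin{pmatrix}
0&(D_1-Z_n)^{-1}\tau E_{\sigma_n}Q&0\\
0&x_n(b^\dagger)\T&(D_2-Z_n)^{-1}(\tau^\dagger E_{\sigma_n}^{-1}Q^\dagger)\T\\
0&0&0\end{pmatrix},
\end{align}
where $x_n=(D_2-Z_n)^{-1}b$. This also holds for $n=N$, because the last block row of $\hat B(\sigma)$ vanishes. The first block column and the last block row of \eqref{hatM} are zero, so consecutive factors in a product are linked through the middle block only. Let $\hat M_n^{\rm col}$ and $\hat M_n^{\rm row}$ be the second block column and block row of $\hat M_n$. Since $(b^\dagger)\T x_n=R(Z_n)$, we obtain $\hat M_{k+1}\hat M_k=\hat M_{k+1}^{\rm col}\hat M_k^{\rm row}$ and
\begin{align}\label{prod}
\hat M_n\cdots\hat M_k=\hat M_n^{\rm col}\,x_{n-1}\,R(Z_{n-2})\cdots R(Z_{k+1})\,(b^\dagger)\T\hat M_k^{\rm row},\qquad n\ge k+2.
\end{align}
The ratios $\sigma_{k+1},\ldots,\sigma_{n-1}$ have disappeared, and the matrices $Z_j$ need not commute.
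\par
For the test equation, the last block of $\hat Y_0$ is zero and the middle block is $x_0y_0$. By \eqref{hatM}, the last block remains zero, and the middle block of $\hat Y_n$ is $x_nR(Z_{n-1})\cdots R(Z_0)y_0$. As $y_h(T)=\hat w\T\hat Y_N$, the triplet has the stability function $R$.
\par
For the boundary iterations we simply take $\tilde A_0=\tilde A_N=A$. For $n\in\{0,N\}$, the difference $\hat A-\hat A_n$ consists of a single off-diagonal block. This remains true after multiplication by the block diagonal matrix $(\hat A-Z)^{-1}$ from either side, so both products have square zero. They are similar to $\Sc_n$ and $(\Sc_n^\dagger)\T$, respectively. Together with Lemmas~\ref{Lnec} and \ref{Lord}, we have proved the following result.
\begin{theorem}\label{Treal}
Let $q\ge2$, let $R$ be a real rational function, and let $s\ge\deg R+2q$ distinct nodes with positive weights be given. A Peer triplet of local order $q$ with these nodes and weights and with the stability function $R$ exists if and only if {\rm(R1)--(R3)} hold. In this case, \eqref{back} is such a triplet. Whenever the inverses involved exist, it satisfies \eqref{prod}, and the choice $\tilde A_0=\tilde A_N=A$ in \eqref{itm} gives
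\begin{align}\label{nil}
\Sc_n^2=(\Sc_n^\dagger)^2=0,\qquad n\in\{0,N\}.
\end{align}
\end{theorem}
\begin{remark}
In contrast to \cite{LS2025b}, the differences $A-A_0$ and $A-A_N$ need not be upper triangular. However, their ranks are at most $q$. So a sweep needs only $q$ linear combinations of the old stages, which can then be overwritten.
\end{remark}

\subsection{Flip symmetry}
Let $\Theta$ be the reflection $(\Theta\varphi)(t)=\varphi(1-t)$.
\begin{lemma}\label{Lflip}
Assume that $\Pi\cc=\eins-\cc$ and $\Pi K\Pi=K$, and that $R$ has only one pole $\gamma$, of even multiplicity $r=s-2q$. Let $D_3=\Pi D_1\T\Pi$. Then \eqref{core} can be chosen such that all diagonal entries of $D_2$ equal $\gamma$ and the triplet \eqref{back} is flip-symmetric. Moreover, $\tau^\dagger=\Pi\tau\Theta$.
\end{lemma}
{\bf Proof.} a) Write $R(z)=\sum_{j=0}^{r-1}\rho_j(\gamma-z)^{-j-1}$ and let $\varepsilon=\pm1$ be the sign of $\rho_{r-1}\ne0$. Since $r$ is even, the polynomial $\sum_j\varepsilon^j\rho_jx^{r-1-j}$ has a positive constant term, and hence a real power series square root. Let $b$ contain the first $r$ coefficients of this root. With the lower shift matrix $\Sigma$, we put $D_2=\gamma I-\varepsilon\Sigma$ and $b^\dagger=\Pi b$. The number $(\Pi b)\T\Sigma^jb$ is the coefficient of $x^{r-1-j}$ in the square of the series, which is $\varepsilon^j\rho_j$. This proves \eqref{core}. Also, $\Pi D_2\Pi=D_2\T$.
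\par
b) From a) we get $\Pi X=X^\dagger\Theta$, and the symmetry of the rule gives $\Pi\tilde V=\tilde V\Theta$. Consequently $\Pi V_1=V_3\Theta$ and $\Pi\hat V=\hat V^\dagger\Theta$. The matrix $G_*=\Pi G\mT\Pi$ has the form required in Lemma~\ref{LG}, and
\[ G_*\hat V=\Pi G\mT\hat V^\dagger\Theta=\Pi\tilde V\Theta=\tilde V,\qquad
G_*\T\tilde V=\Pi G^{-1}\tilde V\Theta=\Pi\hat V\Theta=\hat V^\dagger. \]
By uniqueness, $G_*=G$. Therefore $w=\Pi a$, and the involution $S\mapsto\Pi S\T\Pi$ commutes with the transformation \eqref{back}. It remains to check the second line of \eqref{flip} in the auxiliary basis.
\par
c) For $\hat A$ and for the middle block of $\hat B(\sigma)$ this is clear. Since $(\Theta\varphi)'=-\Theta\varphi'$, definition \eqref{tau} gives $\tau^\dagger=\Pi\tau\Theta$. From $\Theta\T\Gamma\Theta=\Gamma$ we get $Q^\dagger\Pi=\Gamma^{-1}\Theta\T(X^\dagger)\T=\Theta Q$. Finally, $\Theta E_\sigma^{-1}\Theta=E_{1/\sigma}$. Hence
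\[ \Pi(\tau^\dagger E_\sigma^{-1}Q^\dagger)\Pi=\tau E_{1/\sigma}Q,\qquad \Pi(\tau^\dagger Q^\dagger)\Pi=\tau Q. \]
These are the required relations between the off-diagonal blocks in \eqref{hatAB} and \eqref{hatbd}.\qed

\section{Two families of Peer triplets}\label{sec:fam}
\subsection{Stability functions with one real pole}
By Theorem~\ref{Treal}, it remains to find stable approximations of $e^z$ with real poles, order $2q-1$ and degree $O(q)$. We obtain the numerators by truncating Taylor series, as is usual for restricted Pad\'e approximations, see \cite{Orel1991} and \cite[Section~IV.6]{HW1996}. To control the imaginary axis, we add a maximally flat low-pass factor of the kind introduced by Herrmann \cite{Herrmann1971}.
\begin{lemma}\label{LR}
Let $q\ge3$. In each of the following cases there is a real rational function $R(z)=e^z+O(z^{2q})$ with $R(\infty)=0$, whose only pole is $\gamma$ and has multiplicity $r$.
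\begin{itemize}
\item[\rm a)] $r=\gamma=200q$, and $R$ is L-stable.
\item[\rm b)] $r=4q$, $\gamma=2q$, and $R$ is $A(\alpha)$-stable, where $\alpha\in[0,90^\circ)$ is a given angle with
\begin{align}\label{angle}
2\big(1+\sqrt{2q}\big)(1+\cos\alpha)^{1-2q}<1-e^{-2q\cos\alpha}.
\end{align}
\end{itemize}
Condition \eqref{angle} holds for $\alpha=60^\circ$ and all $q\ge3$, and for every $\alpha<90^\circ$ if $q$ is large enough.
\end{lemma}
{\bf Proof.} We put $k=2q$ and $\zeta=z/\gamma$. Let $\chi$ be holomorphic with $|\chi|\le\Lambda$ on $|\zeta|\le\varrho$, and let $\Psi$ be its Taylor polynomial of degree less than $k$. By the Cauchy-Schwarz inequality and Parseval's identity, $|\Psi|\le\sqrt k\Lambda$ on $|\zeta|=\varrho$. We apply the maximum principle to $(\chi-\Psi)/\zeta^k$ inside and to $\Psi/\zeta^k$ outside this circle. For any $\omega>(1+\sqrt k)\Lambda\varrho^{-k}$, this gives
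\begin{align}\label{trunc}
|\chi(\zeta)-\Psi(\zeta)|\le\omega|\zeta|^k\quad(|\zeta|\le\varrho),\qquad
|\Psi(\zeta)|\le\omega|\zeta|^k\quad(|\zeta|\ge\varrho).
\end{align}
These bounds persist if a sufficiently small real multiple of $\zeta^k$ is added to $\Psi$. So we may assume that $\Psi(1)\ne0$ and $\deg\Psi\le k$.
\par
a) Let $\ell=99q$, $\varrho=1/5$, and
\[ \chi(\zeta)=\frac{e^{r\zeta}(1-\zeta)^r}{(1-\zeta^2)^\ell}=(1-\zeta^2)^q\exp\big(r(\zeta-\artanh\zeta)\big). \]
The series of $\artanh\zeta-\zeta$ has nonnegative coefficients, and $26\exp\big(200(\artanh\frac15-\frac15)\big)<45$. Hence we may take $\omega=(1+\sqrt{2q})\,45^q$. We define
\[ R(z)=\frac{\Psi(\zeta)\Phi(\zeta)}{(1-\zeta)^r},\qquad \Phi(\zeta)=\sum_{j=0}^{q-1}\binom\ell j(-\zeta^2)^j. \]
Since $\Phi=(1-\zeta^2)^\ell+O(\zeta^{2q})$, we have $R(z)=e^z+O(z^{2q})$. The numerator has degree less than $r$, and it does not vanish at $\zeta=1$ because $\Phi(1)=(-1)^{q-1}\binom{\ell-1}{q-1}$.
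\par
For $\zeta=i\xi$, $\xi\in\R$, we have $|\chi|=(1+\xi^2)^q$. In both ranges of \eqref{trunc} it follows that $|\Psi|\le(1+\xi^2)^q(1+\omega\xi^{2q})$. As $r/2=\ell+q$,
\begin{align}\label{imag}
|R(i\gamma\xi)|\le(1+\xi^2)^{-\ell}\,(1+\omega\xi^{2q})\sum_{j=0}^{q-1}\binom\ell j\xi^{2j}.
\end{align}
For $0\le j<q$, the inequality of the arithmetic and geometric means and Bernoulli's inequality give
\[ \binom\ell{j+q}\Big/\binom\ell j=\prod_{i=j+1}^{j+q}\frac{\ell-i+1}{i}
\ge\Big(\frac{194q}{3q-1}\Big)^q\ge\frac43\,64^q>\omega. \]
The last step is $\frac43(64/45)^q>1+\sqrt{2q}$. It holds for $q=3$, and from $q$ to $q+1$ the right-hand side grows by a factor below $\sqrt{4/3}<64/45$. Thus the polynomial multiplying $(1+\xi^2)^{-\ell}$ in \eqref{imag} is bounded coefficientwise by $(1+\xi^2)^\ell$. So $|R|\le1$ on the imaginary axis, and in the left half-plane by the maximum principle.
\par
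b) Let $\varrho=1$, $\chi(\zeta)=e^{k\zeta}(1-\zeta)^{2k}$ and $R(z)=\Psi(\zeta)/(1-\zeta)^{2k}$. On the unit circle, $|\chi|=(2e^x(1-x))^k\le2^k$ with $x=\mathrm{Re}\,\zeta$. We take $\omega=2^k\omega'$, where $\omega'>1+\sqrt k$ is so close to $1+\sqrt k$ that it may replace this number in \eqref{angle}. With $\vartheta=2|\zeta|/|1-\zeta|^2$, the bounds \eqref{trunc} become
\[ |R(z)-e^z|\le\omega'\vartheta^k\quad(|\zeta|\le1),\qquad |R(z)|\le\omega'\vartheta^k\quad(|\zeta|\ge1). \]
In the sector, $|1-\zeta|^2\ge\max\{1,2|\zeta|(1+\cos\alpha)\}$. Hence $\vartheta^k\le2\min\{1,|\zeta|\}(1+\cos\alpha)^{1-k}$, and \eqref{angle} yields
\[ \omega'\vartheta^k\le\min\{1,|\zeta|\}\,(1-e^{-k\cos\alpha}). \]
This settles $|\zeta|\ge1$. For $|\zeta|\le1$, convexity gives $|e^z|\le e^{-k|\zeta|\cos\alpha}\le1-|\zeta|(1-e^{-k\cos\alpha})$, and again $|R(z)|\le1$.
\par
For $\alpha=60^\circ$ and $q=3$, the left-hand side of \eqref{angle} is below $0.91$ and the right-hand side is above $0.95$. The former decreases and the latter increases with $q$. For any fixed $\alpha<90^\circ$, they tend to $0$ and $1$.\qed

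\subsection{Stability for variable stepsizes}
The matrix $D_1$ and the nodes are still free. We use them to attain the exponent of Lemma~\ref{Lgrow}.
\begin{theorem}\label{Tmain}
For every $q\ge3$ there is a Peer triplet of local order $q$ with $s=202q$ stages and the following properties.
\begin{itemize}
\item[\rm(i)] The triplet is flip-symmetric, its nodes lie in $(0,1)$, $K\succ0$, and all diagonal entries of the lower triangular matrix $K^{-1}A$ equal one number $\gamma>0$.
\item[\rm(ii)] It has an L-stable stability function $R$. The eigenvalues of $(A-zK)^{-1}B(\sigma)$ are $R(z)$ and $0$, for all $\sigma>0$ and $z\ne\gamma$.
\item[\rm(iii)] For all stepsize ratios $\sigma_j>0$ and all dissipative matrices $Z_j$, we have $\|(A_n-KZ_n)^{-1}\|\le C$ for $0\le n\le N$ and
\begin{align}\label{main}
\|M_n\cdots M_k\|\le C\max\{1,\sigma_n\}^{q-2}\max\{1,1/\sigma_k\}^{q-2},\qquad 1\le k\le n\le N,
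\end{align}
where $C$ depends on the triplet only. No Peer triplet of local order $q$ satisfies \eqref{main} with a smaller value of either exponent.
\item[\rm(iv)] For dissipative $Z$, two sweeps with $\tilde A_0=\tilde A_N=A$ solve the linear systems of the boundary steps and their transposes exactly.
\end{itemize}
If $\alpha$ satisfies \eqref{angle}, the same holds with $s=6q$, where $R$ is now $A(\alpha)$-stable with $R(\infty)=0$, and the $Z_j$ in {\rm(iii)} are normal with spectrum in $|\arg(-z)|\le\alpha$.
\end{theorem}
{\bf Proof.} a) Take $R,r,\gamma$ from Lemma~\ref{LR}, and put $s=r+2q$ and $c_1=(q-1)/\gamma$. Then $s$ is even and $c_1\in(0,1)\setminus\{\frac12\}$. We enlarge the node set of the Gauss rule with $2q$ points to a symmetric set of $s$ distinct points in $(0,1)$ containing $c_1$. Each new node gets the weight $\eta>0$. From each Gauss weight we subtract $\eta$ times the sum of the values of its Lagrange polynomial at the new nodes. The resulting rule is symmetric and exact up to degree $2q-1$, and it is positive for small $\eta$. We number the nodes, beginning with $c_1$, such that $\Pi\cc=\eins-\cc$. Now (R1)--(R3) hold with $\delta=0$.
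\par
b) Let $\varphi=t^{q-1}$ and $v=V_1\varphi$, so that $e_1\T v\ne0$. We set
\[ D_1=\gamma I+\frac{(V_1\varphi'-\gamma v)e_1\T}{e_1\T v},\qquad D_3=\Pi D_1\T\Pi. \]
The first component of $V_1\varphi'-\gamma v$ is $\kappa_1^{1/2}c_1^{q-2}(q-1-\gamma c_1)=0$. Hence $D_1$ and $D_3$ are lower triangular with diagonal entries $\gamma$. We choose $D_2,b,b^\dagger$ by Lemma~\ref{Lflip}. That lemma, Theorem~\ref{Treal} and \eqref{hatM} give (i), (ii) and (iv). By construction $\tau t^{q-1}=0$, and therefore $\tau^\dagger(t-1)^{q-1}=0$. Since $E_\sigma t^j=(1+\sigma t)^j$ and $E_\sigma^{-1}t^j=\sigma^{-j}(t-1)^j$, it follows that
\begin{align}\label{ext}
\|\tau E_\sigma\|\le C\max\{1,\sigma\}^{q-2},\qquad \|\tau^\dagger E_\sigma^{-1}\|\le C\max\{1,1/\sigma\}^{q-2}.
\end{align}
\par
c) Each of the matrices $D_1,D_2,\hat A_0,\hat A,\hat A_N$ is the sum of $\gamma I$ and a nilpotent matrix. For dissipative $Z$ we have $\|(\gamma I-Z)^{-1}\|\le1/\gamma$. So a finite Neumann series bounds $(\hat A_n-Z)^{-1}$ and all inverses in \eqref{hatM}, uniformly in $Z$ and in its dimension. By \eqref{ext},
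\[ \|\hat M_n^{\rm col}\|\le C\max\{1,\sigma_n\}^{q-2},\qquad \|\hat M_k^{\rm row}\|\le C\max\{1,1/\sigma_k\}^{q-2}. \]
The change of basis is fixed, so this proves \eqref{main} for $n=k$ and $n=k+1$. By von Neumann's theorem \cite[Section~IV.11]{HW1996}, $\|R(Z)\|\le\sup_{\mathrm{Re}\,z\le0}|R(z)|$ for dissipative $Z$. Thus $\|R(Z_j)\|\le1$. In the case $s=6q$, the same bound follows from the spectral theorem. Now \eqref{prod} gives \eqref{main} for $n\ge k+2$. The exponents are minimal by Lemma~\ref{Lgrow}, applied with $k=n<N$ and $Z_n=0$.\qed
\par\medskip
Hence these triplets are uniformly stable on every family of grids whose ratios are bounded above and away from zero. By Lemma~\ref{Lgrow}, no triplet with $q\ge3$ admits unbounded ratios in its standard steps. By Remark~\ref{Rlow}, the linear growth of $s$ in $q$ cannot be improved.
\begin{remark}
For small $q$, far fewer stages suffice. Let $\Psi$ be the Taylor polynomial of degree $r-1$ of $e^z(1-z/5)^r$. For $r=6$ and $r=8$, we have $\Psi(5)\ne0$, and $\Psi(z)/(1-z/5)^r$ is L-stable \cite[Section~IV.6]{HW1996}. With these functions and $\gamma=5$, the proof above gives {\rm(i)--(iv)} for $(q,s)=(3,12)$ and $(q,s)=(4,16)$.
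\end{remark}

\section{Global error estimates}\label{sec:err}
In this section, we use an L-stable triplet from Theorem~\ref{Tmain} on grids with
\begin{align}\label{grids}
1/\bar\sigma\le\sigma_n\le\bar\sigma,\qquad 1\le n\le N,
\end{align}
where $\bar\sigma\ge1$ is arbitrary. No smoothness of the grid is assumed. Let $J\in\R^{m\times m}$ be dissipative. The block bidiagonal matrix of \eqref{start}, \eqref{step} for $f=Jy$ has a block lower triangular inverse. By Theorem~\ref{Tmain}, its blocks satisfy
\begin{align}\label{green}
\GG_{nk}=M_n\cdots M_{k+1}(A_k-h_kKJ)^{-1},\qquad \|\GG_{nk}\|\le C\bar\sigma^{2q-4},\quad 0\le k\le n\le N.
\end{align}
The inverse for the adjoint equations is the transpose. We write ${\bf y}_n=(y(t_{ni}))_i$ for exact values, and similarly ${\bf p}_n,{\bf u}_n$. Let $d_n$ and $d_n^\dagger$ be the residuals of the exact state and costate in \eqref{start}--\eqref{adjstep}, where the exact terminal value $p(T)$ is used in \eqref{adjend}. Taylor expansion and \eqref{ofw}--\eqref{oend} give
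\begin{align}\label{res}
\begin{gathered}
\|d_n\|\le Ch_n^q\|y^{(q)}\|_\infty,\qquad \|d_n^\dagger\|\le Ch_n^q\|p^{(q)}\|_\infty,\\
\|w\T{\bf y}_N-y(T)\|\le Ch_N^q\|y^{(q)}\|_\infty,
\end{gathered}
\end{align}
with $C$ depending on the triplet and on $\bar\sigma$.

\subsection{Gradients for semilinear problems}
A gradient-based algorithm evaluates \eqref{grad} for given controls by one forward and one backward run.
\begin{theorem}\label{Tgrad}
Let $f(y,u)=Jy+g(y,u)$ with dissipative $J$. On $\R^m\times U_{ad}$, let $\nabla_yg$ and $\nabla_ug$ be bounded by $\Lambda$, and let $\nabla_yg$, $\nabla_ug$, $\nabla_y\CC$ be Lipschitz continuous in $y$ with constant $\Lambda$. Let $u$ be a continuous admissible control whose state $y$ and costate $p$, given by
\[ p'=-\nabla_yf(y,u)\T p,\qquad p(T)=\nabla_y\CC(y(T))\T, \]
belong to $C^q[0,T]$. Put $U_{ni}=u(t_{ni})$. Then, on all grids with \eqref{grids} and $H\le H_0$, the equations \eqref{start}--\eqref{adjstep} have a unique solution, and for all $n,i$,
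\[ \|Y_{ni}-y(t_{ni})\|+\|P_{ni}-p(t_{ni})\|
+\Big\|\frac{\nabla_{U_{ni}}\CC}{h_n\kappa_i}-\big(\nabla_uf(y,u)\T p\big)(t_{ni})\Big\|\le CH^{q-1}. \]
The constants $H_0>0$ and $C$ depend only on the triplet, $\bar\sigma$, $T$, $\Lambda$ and bounds for $\|y^{(q)}\|_\infty$, $\|p\|_\infty$, $\|p^{(q)}\|_\infty$. They do not otherwise depend on $J$ or $m$.
\end{theorem}
{\bf Proof.} After multiplication by $\GG_{nn}$ or its transpose, each step is a fixed point equation with Lipschitz constant at most $Ch_n\Lambda$. It is uniquely solvable for small $H$. With $g$ applied stagewise, the state error $\check Y_n=Y_n-{\bf y}_n$ satisfies
\[ \check Y_n=\sum_{k=0}^n\GG_{nk}\Big(h_kK\big(g(Y_k,U_k)-g({\bf y}_k,U_k)\big)-d_k\Big). \]
By \eqref{green} and \eqref{res}, $\|\check Y_n\|\le C\sum_{k\le n}h_k\|\check Y_k\|+CH^{q-1}$. For small $H$, the term $k=n$ can be absorbed, and the discrete Gronwall lemma gives $\|\check Y_n\|\le CH^{q-1}$. The same bound follows for $y_h(T)-y(T)$.
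\par
For $\check P_n=P_n-{\bf p}_n$ we use the transposed inverse and the splitting
\[ \nabla_yg(Y_k,U_k)\T P_k-\nabla_yg({\bf y}_k,U_k)\T{\bf p}_k
=\nabla_yg(Y_k,U_k)\T\check P_k+O\big(\Lambda\|p\|_\infty\|\check Y_k\|\big). \]
This yields
\[ \|\check P_n\|\le C\|y_h(T)-y(T)\|+C\sum_{k=n}^N\big(h_k\|\check P_k\|+h_k\|\check Y_k\|+\|d_k^\dagger\|\big), \]
and Gronwall's lemma in the backward direction gives $\|\check P_n\|\le CH^{q-1}$. The estimate for the gradient follows from \eqref{grad}.\qed

\subsection{Boundary control}
For boundary control, the input matrix becomes unbounded under spatial refinement, so that Theorem~\ref{Tgrad} does not give uniform bounds. We consider the problem
\begin{align}\label{lq}
\mbox{minimize }\ \frac12\|y(T)-\hat y\|^2+\frac\nu2\int_0^T\|u\|^2dt,\qquad y'=Jy+Lu,\quad y(0)=y_0,
\end{align}
with $u(t)\in U_{ad}\ne\emptyset$, $\nu>0$ and dissipative $J$. We measure $L$ only by $\beta=\|(I-J)^{-1}L\|$. In the Dirichlet problem for the heat equation in \cite[Section~8.1]{LS2025b}, $J$ is symmetric and $L=-J\eins$. After scaling to the discrete $L^2$ norm, this gives $\beta\le1$ on every spatial mesh.
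\par
We discretize the Mayer form of \eqref{lq}. By the adjoint order conditions for $\varphi=1$, the integral then becomes $\|U\|_h^2$, where $\langle U,U'\rangle_h=\sum_{n,i}h_n\kappa_iU_{ni}\T U'_{ni}$. Since $K\succ0$, the discrete problem is strongly convex and has a unique solution $U$ on every grid. The following proof uses the convexity argument familiar from variational discretization \cite{Hinze2005}.
\begin{theorem}\label{Tlq}
Let $(y,u,p)$ be the optimal solution of \eqref{lq}, with the continuous representative of $u$, and assume $y\in C^q[0,T]$. On every grid with \eqref{grids},
\begin{multline*}
\big(\nu\|U-{\bf u}\|_h^2+\|y_h(T)-y(T)\|^2\big)^{1/2}\\
\le CTH^{q-1}\Big(\|y^{(q)}\|_\infty+\beta\sqrt{T/\nu}\,\|p^{(q)}+p^{(q+1)}\|_\infty\Big),
\end{multline*}
where $C$ depends only on the triplet and on $\bar\sigma$.
\end{theorem}
{\bf Proof.} The costate solves $p'=-J\T p$, $p(T)=y(T)-\hat y$, and $u(t)$ is the projection of $-L\T p(t)/\nu$ onto $U_{ad}$. As the weights are positive, the continuous and the discrete optimality conditions imply
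\[ \langle\nu{\bf u}+L\T{\bf p},U-{\bf u}\rangle_h\ge0,\qquad \langle\nu U+L\T P,{\bf u}-U\rangle_h\ge0. \]
Let $\tilde y$ be the discrete final state for the control ${\bf u}$, let $\tilde P$ be the discrete costate for the terminal value $p(T)$, and put $e=y_h(T)-y(T)$. Then $P-\tilde P$ is the discrete costate for the terminal value $e$. Hence
\[ \langle L\T(P-\tilde P),{\bf u}-U\rangle_h=e\T(\tilde y-y_h(T))=e\T(\tilde y-y(T))-\|e\|^2. \]
Adding the two inequalities, we find
\[ \nu\|U-{\bf u}\|_h^2+\|e\|^2\le\langle L\T(\tilde P-{\bf p}),{\bf u}-U\rangle_h+e\T(\tilde y-y(T)). \]
So the left-hand side of the assertion is at most $\nu^{-1/2}\|L\T(\tilde P-{\bf p})\|_h+\|\tilde y-y(T)\|$. By \eqref{green} and \eqref{res}, the second term is bounded by $CTH^{q-1}\|y^{(q)}\|_\infty$. For the first one, we use
\[ \|L\T(\tilde P-{\bf p})\|_h\le\beta\sqrt T\,\max_n\|(I-J\T)(\tilde P_n-{\bf p}_n)\|. \]
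The matrix $I-J\T$ commutes with the adjoint scheme. Therefore the last vector is the error of that scheme for the solution $(I-J\T)p=p+p'$, and \eqref{green}, \eqref{res} bound it by $CTH^{q-1}\|p^{(q)}+p^{(q+1)}\|_\infty$.\qed
\begin{remark}
Even \eqref{grids} can be dropped if restarts are allowed. Wherever $\sigma_n\notin[\frac12,2]$, use the end method in step $n-1$, the starting method in step $n$, and $aw\T$ in place of $B(\sigma_n)$. A step that is both a first and a last step gets the matrix $A_0+A_N-A$, which satisfies \eqref{ost} and \eqref{oend}. In the auxiliary basis, all step matrices remain block upper triangular. Every $\hat M_n$ keeps its zero first block column, its zero last block row and its middle block, so \eqref{prod} still holds. The residuals are bounded by the $q$-th powers of the adjacent stepsizes. Hence Theorems~\ref{Tgrad} and \ref{Tlq} hold on arbitrary grids, with constants independent of the ratios. The restart steps are not diagonally implicit, but at most three sweeps with $A$ solve each of their linear systems exactly.
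\end{remark}

\section{Conclusion}\label{sec:con}
Positive weights, a diagonally implicit standard method and high stage order for state and adjoint limit neither the order nor the stability angle of a variable-stepsize Peer triplet. They also impose no threshold on the stepsize ratio. With $2q$ stages more than the degree of the stability function, every quadrature rule and stability function satisfying the necessary conditions (R1)--(R3) belong to a triplet of local order $q$ whose boundary iterations terminate after two sweeps. This gives flip-symmetric L-stable triplets of every order. Their stability bound depends on the stepsize ratios in the mildest possible way, and for smooth solutions their errors in the two problem classes of Section~\ref{sec:err} are independent of the stiffness.
\par
Two practical questions remain open. The smallest stage number of an L-stable triplet with a stability function lies between $2q-2$ and $202q$, and the cases $q=3,4$ suggest that the upper bound is far from sharp. Moreover, we have not estimated the size of the coefficients and error constants. Most of the nodes, the weights and the entries of $D_1$ are still free and could be used to reduce them.

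\begin{thebibliography}{99}
\bibitem{BKSS2024} A.~Biswas, D.~Ketcheson, B.~Seibold, and D.~Shirokoff. Algebraic structure of the weak stage order conditions for Runge-Kutta methods. {\em SIAM J. Numer. Anal.}, 62:48--72, 2024.
\bibitem{Burrage1978} K.~Burrage. A special family of Runge-Kutta methods for solving stiff differential equations. {\em BIT}, 18:22--41, 1978.
\bibitem{BJ2004} J.C.~Butcher and Z.~Jackiewicz. Unconditionally stable general linear methods for ordinary differential equations. {\em BIT}, 44:557--570, 2004.
\bibitem{BW2003} J.C.~Butcher and W.M.~Wright. The construction of practical general linear methods. {\em BIT}, 43:695--721, 2003.
\bibitem{DLN1983} G.~Dahlquist, W.~Liniger, and O.~Nevanlinna. Stability of two-step methods for variable integration steps. {\em SIAM J. Numer. Anal.}, 20:1071--1085, 1983.
\bibitem{Hager2000} W.W.~Hager. Runge-Kutta methods in optimal control and the transformed adjoint system. {\em Numer. Math.}, 87:247--282, 2000.
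\bibitem{HW1996} E.~Hairer and G.~Wanner. {\em Solving Ordinary Differential Equations II}. Springer, Berlin, 2nd edition, 1996.
\bibitem{Herrmann1971} O.~Herrmann. On the approximation problem in nonrecursive digital filter design. {\em IEEE Trans. Circuit Theory}, 18:411--413, 1971.
\bibitem{Hinze2005} M.~Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. {\em Comput. Optim. Appl.}, 30:45--61, 2005.
\bibitem{LS2022} J.~Lang and B.A.~Schmitt. Discrete adjoint implicit Peer methods in optimal control. {\em J. Comput. Appl. Math.}, 416:114596, 2022.
\bibitem{LS2024} J.~Lang and B.A.~Schmitt. Implicit Peer triplets in gradient-based solution algorithms for ODE constrained optimal control. {\em J. Optim. Theory Appl.}, 203:985--1026, 2024.
\bibitem{LS2025a} J.~Lang and B.A.~Schmitt. Variable-stepsize implicit Peer triplets in ODE constrained optimal control. {\em J. Comput. Appl. Math.}, 460:116417, 2025. arXiv:2404.13716.
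\bibitem{LS2025b} J.~Lang and B.A.~Schmitt. Implicit third-order Peer triplets with variable stepsizes for gradient-based solutions in large-scale ODE-constrained optimal control. arXiv:2509.11684, 2025.
\bibitem{LS2026} J.~Lang and B.A.~Schmitt. Stiff norm estimates for variable-stepsize Peer two-step methods. arXiv:2608.26913, 2026.
\bibitem{NW1977} S.P.~N{\o}rsett and A.~Wolfbrandt. Attainable order of rational approximations to the exponential function with only real poles. {\em BIT}, 17:200--208, 1977.
\bibitem{Orel1991} B.~Orel. Real pole approximations to the exponential function. {\em BIT}, 31:144--159, 1991.
\bibitem{PWS2005} H.~Podhaisky, R.~Weiner, and B.A.~Schmitt. Rosenbrock-type `Peer' two-step methods. {\em Appl. Numer. Math.}, 53:409--420, 2005.
\bibitem{Schmitt2015} B.A.~Schmitt. Algebraic criteria for A-stability of peer two-step methods. arXiv:1506.05738, 2015.
\end{thebibliography}

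\end{document}
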